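# Exponential and Polynomial Gaps between Infinite and Finite Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

The support vector machine (SVM) with the stump kernel or the perceptron kernel outputs an ensemble of infinitely many hypotheses. We study how large a finite ensemble must be to reproduce its decisions outside the margin, in the worst case over training sets of $N$ examples and over the soft-margin parameter. For decision stumps, the answer is $\Theta(N)$ with one feature, $\Theta(N^2)$ with two, and $2^{\Theta(N)}$ with any fixed larger number. The exponential gap also appears in the test error. For every fixed $\eta>0$ and every large $N$, we construct a distribution on three features on which SVM, with a sufficiently large soft-margin parameter, has error at most $\eta$ with high probability, while every classifier built from $2^{o(N)}$ stumps has error at least $\frac12-\eta$. The same holds for the Laplacian kernel with a sufficiently small scaling parameter. The perceptron kernel behaves differently. Its ensemble has total hypothesis weight at most $\sqrt2\,N^{3/2}$ for every training set, dimension, and soft-margin parameter, and this order is attained in the plane. Hence polynomially many perceptrons always reproduce its decisions outside the margin.

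**Keywords:** ensemble learning, support vector machine, stump kernel, perceptron kernel, lower bound

## 1. Introduction

Boosting combines finitely many base hypotheses. Lin and Li (2008) showed that SVM can combine infinitely many, by means of kernels that embody all decision stumps, all perceptrons, or all decision trees. In their experiments, the infinite ensembles usually had smaller test error than finite ensembles over the same hypotheses. An experiment of this kind compares particular algorithms. It does not tell whether another finite ensemble of moderate size would do equally well, and so it leaves open how far the advantage of infinite ensembles can go.

In this paper, we bound the advantage in terms of the number of examples $N$ and the number of features $D$. We use two measures of the classifier that SVM returns. Its *total weight* is the $\ell_1$-norm of its hypothesis weights. Its *size* is the least number of hypotheses in a finite ensemble that makes the same decisions outside the margin. Table 1 lists their worst-case values.

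| base hypotheses | features | total weight | size |
|---|---|---|---|
| decision stumps | $D=1$ | $\Theta(N)$ | $\Theta(N)$ |
| decision stumps | $D=2$ | $\Theta(N^2)$ | $\Theta(N^2)$ |
| decision stumps | fixed $D\ge3$ | $2^{\Theta(N)}$ | $2^{\Theta(N)}$ |
| perceptrons | any $D\ge2$ | $\Theta(N^{3/2})$ | $O(DN^3)$ |

*Table 1: Worst case over all training sets of $N$ examples and all soft-margin parameters*

Our first main result is that the exponential gap occurs with random samples and is visible in the test error. For each $N$, we construct a noise-free distribution on $[0,1]^3$ that SVM with the stump kernel learns accurately from $N$ examples, although no classifier built from subexponentially many stumps is much better than guessing. The lower bound covers every ensemble of axis-parallel decision trees with that many splits, however it is trained. The construction needs a very large soft-margin parameter, and we show that this is unavoidable for features in $[0,1]$.

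Our second main result is that the perceptron kernel has no exponential gap. Its total weight is at most $\sqrt2\,N^{3/2}$, with no assumption on the dimension, the spacing of the inputs, or the soft-margin parameter. The exponent $3/2$ is optimal. Thus the two kernels, which differ only in using the $\ell_1$- or the $\ell_2$-norm distance, produce ensembles of very different worst-case complexity.

Section 2 reviews the kernels and earlier work, and Section 3 relates total weight to size. Sections 4, 5, and 6 treat the stump, perceptron, and Laplacian radial basis function (Laplacian-RBF) kernels. Section 7 concludes.

## 2. Support Vector Machine and Ensemble Size

We first fix the notation, and then describe what is known about replacing a large ensemble with a small one.

### 2.1 Infinite Ensembles from SVM

A decision stump is $h(x)=\operatorname{sign}((x)_d-\alpha)$. A perceptron is $h(x)=\operatorname{sign}(\langle\theta,x\rangle-\alpha)$ with $\|\theta\|_2=1$. Let $\mu$ be the uniform measure on the parameters of either family, normalized so that
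$$\mu\{h: h(x)\ne h(x')\}=\rho(x,x').$$
Here $\rho(x,x')=\|x-x'\|_1$ for stumps and $\rho(x,x')=\|x-x'\|_2$ for perceptrons. For SVM, the stump and perceptron kernels are equivalent to $-\rho$ (Lin and Li, 2008, Theorems 4 and 10).

Given examples $(x_i,y_i)\in\mathbb R^D\times\{-1,+1\}$ for $i=1,\dots,N$ and a parameter $C>0$, SVM outputs the sign of a score
$$f(x)=b-\sum_{i=1}^N c_i\,\rho(x,x_i),\qquad \sum_{i=1}^N c_i=0,\tag{1}$$
where $c_i=y_i\lambda_i$ and $0\le\lambda_i\le C$. The optimality conditions are
$$\lambda_i>0\Rightarrow y_if(x_i)\le1,\qquad \lambda_i<C\Rightarrow y_if(x_i)\ge1.\tag{2}$$
The optimal score is unique up to $b$, and $b$ is also unique if some $\lambda_i$ lies in $(0,C)$.

When the training set is separable, every sufficiently large $C$ gives the hard-margin score. This score does not change if we add examples with $yf(x)\ge1$, because they can be given zero multipliers. In particular, repeating examples does not change it.

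Since $\rho(x,x')=\frac12\int(1-h(x)h(x'))\,d\mu$, the score (1) is the infinite ensemble
$$f(x)=b+\int w(h)h(x)\,d\mu(h),\qquad w(h)=\sum_{i:\,h(x_i)=1}c_i.\tag{3}$$
A negative weight stands for a positive weight on $-h$.

We also use the kernel anchored at the origin,
$$\mathcal K_0(x,x')=\rho(x,0)+\rho(x',0)-\rho(x,x')=2\mu\{h:h(x)=h(x')\ne h(0)\}.\tag{4}$$
It is positive semi-definite (PSD). A constant plus $\sum_ic_i\mathcal K_0(x,x_i)$ has the form (1), with the additional coefficient $-\sum_ic_i$ at the origin.

### 2.2 Connections to Earlier Work

Random sampling converts a large ensemble into a small one, whose size depends on a norm or a margin of the original (Barron, 1993; Schapire et al., 1998; Rahimi and Recht, 2008). Shen and Liu (2014) optimized SVM-type objectives with finite ensembles and compared them experimentally with the stump and perceptron kernels. Alon et al. (2021) and da Cunha et al. (2026) studied how many points can be shattered by ensembles of simple hypotheses at a given margin. These works do not determine the size needed to replace the SVM ensemble in terms of $N$. Its Hilbert space norm, in particular, is unbounded already for $N=2$.

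Threshold gates can require exponentially large weights (Myhill and Kautz, 1961; Håstad, 1994), and the doubling in Section 4.2 follows that tradition. Large weights alone do not force a large ensemble, since a threshold gate is an ensemble of one stump per input. Moreover, a chain of doubling constraints ordinarily breaks when one constraint is missing from the sample. Our construction turns weight into size with three features, and tolerates a constant fraction of missing constraints.

For Euclidean distance matrices, the classical bounds on the inverse depend on the smallest distance between the points (Ball, 1992). The idea of obtaining geometry-independent estimates from an energy weighted by a power of the distance comes from elliptic equations, notably the work of Mayboroda and Maz'ya (2009) on the biharmonic equation. Section 5.1 implements this idea through a matrix identity that holds in every dimension.

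## 3. From Infinite Ensembles to Finite Ones

The two measures in Table 1 are defined as follows.

**Definition 1** *The total weight of a score (3) is $W(f)=\int|w(h)|\,d\mu(h)$. Its size $T(f)$ is the least $T$ for which some finite ensemble $b'+\sum_{t=1}^Tw_th_t$, over the same family of hypotheses, has the sign of $f(x)$ at every $x$ with $|f(x)|\ge1$.*

Note that $W$ is a seminorm of the coefficient vector $c$. The next theorem collects the standard ways of passing from weight to size.

**Theorem 2** *Let $f$ have total weight $W$, and let $\delta>0$.*

1. *For stumps, some ensemble of at most $2DW/\delta$ hypotheses is within $\delta/2$ of $f$ everywhere. In particular, $T(f)\le2DW$.*
2. *For perceptrons, the same accuracy is achieved with $O(1+DW^2/\delta^2)$ hypotheses.*
3. *For every distribution of $(x,y)$ and every $\varepsilon\in(0,1)$, some ensemble of $\lceil2W^2\delta^{-2}\ln(1/\varepsilon)\rceil$ hypotheses has error at most $\Pr[yf(x)<\delta]+\varepsilon$.*

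**Proof** For stumps, $f$ is a sum of $D$ continuous univariate functions whose total variations add up to $2W$. Cut each axis whenever the accumulated variation reaches another multiple of $\delta/D$, and replace the function on each piece by the midpoint of its range. Each cut costs one stump, and each axis contributes an error of at most $\delta/(2D)$.

For the other parts, assume $W>0$. Draw $h_1,\dots,h_T$ independently with density $|w|/W$, and form $b+\frac WT\sum_t\operatorname{sign}(w(h_t))h_t$, whose mean is $f$. As $x$ varies, the sets of perceptrons with $h(x)=1$ form a class of VC dimension at most $D+1$, and so do those with $h(x)=-1$. The expected uniform error is therefore $O(W\sqrt{D/T})$ (Devroye and Lugosi, 2001), which gives part 2.

At a point with $yf(x)\ge\delta$, Hoeffding's inequality bounds the probability of a mistake by $\exp(-T\delta^2/(2W^2))$. Averaging over the point gives part 3. ■

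## 4. Stump Kernel

In this section, we prove the first three rows of Table 1. We begin with the upper bounds and the cases $D\le2$, and then construct the exponential example.

### 4.1 Bounds on the Total Weight

The following bounds do not depend on the distances between the inputs. This is an instance of the uniform boundedness of scaled projections (Stewart, 1989). The proof uses a decomposition into sign-compatible elementary vectors (Rockafellar, 1969).

**Theorem 3** *For every training set of $N$ examples and every $C$, the score of SVM with the stump kernel satisfies*
$$W(f)\le\begin{cases}N,&D=1,\\ N^2/2,&D=2,\\ N^2D^{N/2}/2,&D\ge3.\end{cases}$$

**Proof** A *gap* $e$ is an interval between consecutive distinct training values of one feature. Let $S_e$ be the set of examples above the gap, and write $\sigma_e(g)=\sum_{i\in S_e}g_i$ for $g\in\mathbb R^N$. The stumps in $e$ have combined weight $\omega_e=|e|\,\sigma_e(c)$, and $W(f)=\sum_e|\omega_e|$. By (3),
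$$\sum_ig_if(x_i)=2\sum_e\omega_e\sigma_e(g)\qquad\text{whenever }\sum_ig_i=0.\tag{5}$$

Consider the vectors $g$ with sum zero for which each number $g_i$ and $\sigma_e(g)$ is either zero or has the sign that it has at $g=c$. They form a pointed polyhedral cone. Hence $c$ is a sum of at most $N$ vectors on extreme rays of this cone.

Let $g$ be the primitive integer vector on one such ray. By (2) and (5),
$$2\sum_{e:\,\sigma_e(g)\ne0}|\omega_e|\le\sum_ig_if(x_i)\le\|g\|_1.$$
Every gap with $\omega_e\ne0$ appears on the left for at least one of the rays. Thus $W(f)\le\frac N2\max_g\|g\|_1$.

It remains to bound $\|g\|_1$. Restricted to its support, $g$ spans the null space of a zero-one matrix. The rows of this matrix are the all-ones row and the indicators of the sets $S_e$ with $\sigma_e(g)=0$. The sets that belong to one feature are nested. Assign the all-ones row to the first feature, and replace each nested family by its successive differences. The null space is unchanged, and each column now has at most one $1$ per feature.

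By Cramer's rule, each $|g_i|$ is at most the largest absolute value of a minor. Hadamard's inequality bounds this by $D^{N/2}$. For $D=2$, the matrix is a submatrix of the incidence matrix of a bipartite graph, so its minors are $0$ or $\pm1$. For $D=1$, the rows partition the support, and a one-dimensional null space forces $\|g\|_1=2$. ■

**Theorem 4** *For $D=1$, there are training sets of $N\ge2$ examples with $T(f)\ge(N-1)/2$. For $D=2$ and every $k\ge1$, there is a training set of $4k-2$ examples with $T(f)\ge k^2/2$. Both statements hold for the stump kernel and all sufficiently large $C$.*

**Proof** Suppose that two inputs differ in only one feature and receive different decisions from a finite ensemble. Then the ensemble has a threshold in the closed interval between them. For $D=1$, alternating labels give $N-1$ such intervals, and a threshold lies in at most two of them.

For $D=2$, put $p_i=2i$ and $p_{k+i}=2i+1$ for $0\le i<k$. For $1\le j<2k$, label $(p_{j-1},j)$ negative and $(p_j,j)$ positive. A piecewise linear additive function with the values $2j$ at $(x)_1=p_j$ and $1-2j$ at $(x)_2=j$ separates these examples. For large $C$, the SVM score $f=f_1((x)_1)+f_2((x)_2)$ therefore satisfies
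$$f_1(p_{j-1})+f_2(j)\le-1,\qquad f_1(p_j)+f_2(j)\ge1.$$

On $[2i,2i+1]$, the function $f_1$ increases linearly from $f_1(p_i)$ to $f_1(p_{k+i})$. For each $j$ with $i<j\le k+i$, take the subinterval on which it passes from $f_1(p_{j-1})$ to $f_1(p_j)$. With $(x)_2=j$, the endpoints of this subinterval have scores at most $-1$ and at least $1$. We obtain $k^2$ intervals with disjoint interiors, each of which must contain a threshold. ■

Together with $T(f)\le2DW(f)$, Theorems 3 and 4 give the first two rows of Table 1.

### 4.2 An Exponential Gap with Three Features

We say that a classifier is *built from $T$ stumps* if its output is any function of the outputs of $T$ decision stumps. An ensemble of axis-parallel trees with $T$ internal nodes in total is such a classifier.

**Theorem 5** *Let $n\ge1$ and $N>30n$ be integers, and put $\eta=30n/N$. There are a finitely supported distribution on $[0,1]^3\times\{-1,+1\}$ with deterministic labels and a number $C^*$ such that the following hold.*

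1. *With probability at least $1-7e^{-n}$ over $N$ independent examples, SVM with the stump kernel and any $C\ge C^*$ returns a score with $\Pr[yf(x)<1]\le\eta$.*
2. *Every classifier built from $T$ stumps has error at least $\frac{1-\eta}2\,(1-T2^{-n})$.*

The distribution has two parts. A *ladder* of small probability makes the slopes of $f$ grow. A *window*, which carries the remaining probability, contains pairs of points on the two sides of a diagonal line. Scaling all inputs by one factor only rescales $C$, so we construct both parts in $[0,\infty)^3$.

Let $L=6n+5$, and let $M$ be a large number. The ladder consists of $x_0=0$, with label $-1$, and the following examples for $1\le t\le L$.

| type | $t \bmod 3$ | $x_t$ | $y_t$ |
|---|---|---|---|
| 1 | 1 | $(M^{2t},\,M^{2t-1},\,M^{2t-1})$ | $+1$ |
| 2 | 2 | $(M^{2t-1},\,M^{2t},\,0)$ | $-1$ |
| 3 | 0 | $(M^{2t-1},\,0,\,M^{2t})$ | $-1$ |

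The six indices $0,1,L-3,L-2,L-1,L$ are called *anchors*. The other $6n$ indices form $2n$ consecutive *blocks*, each with the types $2,3,1$ in that order. A subset of the ladder is *good* if it contains all anchors and at least $n+1$ complete blocks.

Let $J=2^n$. For $1\le j\le J$, the window contains the two points
$$z_j^\pm=\left(\frac{3j-1\pm1}{3J}\,M^{2L-2},\ \frac{3j-1}{3J}\,M^{2L},\ 0\right)$$
with labels $\pm1$. All ladder and window points are distinct when $M$ is large.

**Lemma 6** *For all sufficiently large $M$ and every good subset, the following hold. The Gram matrix of $\mathcal K_0$ on the nonzero inputs of the subset is positive definite. The hard-margin score $f$ of the subset has a positive multiplier at $x_0$. Finally, $yf(z)>1$ for every window example $(z,y)$.*

**Proof** There are finitely many subsets, so we may fix one and let $M\to\infty$. Let $I$ be its set of nonzero indices, and put
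$$\kappa_t(x)=\frac{\mathcal K_0(x,x_t)}{2M^{2t}}=M^{-2t}\sum_{d=1}^3\min\big((x)_d,(x_t)_d\big).$$
If $t$ has type $d$, then
$$\kappa_t(x_s)\to\begin{cases}1,&s\ge t\text{ and }(x_s)_d\ne0,\\0,&\text{otherwise.}\end{cases}\tag{6}$$
The limiting matrix is triangular with unit diagonal. For large $M$, the Gram matrix is therefore nonsingular, and hence positive definite.

*The candidate solution.* Let $\lambda\ge0$ minimize
$$\frac12\sum_{s,t\in I}\lambda_s\lambda_ty_sy_t\mathcal K_0(x_s,x_t)-\sum_{t\in I}(1+y_t)\lambda_t.$$
Put $a_t=2M^{2t}\lambda_t$ and $f=-1+\sum_{t\in I}y_ta_t\kappa_t$. The optimality conditions say that
$$y_sf(x_s)\ge1\quad\text{for all }s\in I,\qquad\text{with equality if }a_s>0.\tag{7}$$

We have $\kappa_s(x_s)\ge1$ and $0\le\kappa_t\le3$, and also $\kappa_t(x_s)\le3M^{-2}$ for $t>s$. Thus (7) implies
$$a_s\le2+3\sum_{t<s}a_t+3M^{-2}\|a\|_1.$$
Induction on $s$ gives $\|a\|_1\le4^L(2+3M^{-2}\|a\|_1)$, so $a$ stays bounded as $M\to\infty$.

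*The limiting recursion.* Take any limit point of $a$, and go through $I$ in increasing order. Let $A_d$ be the sum of the $a_t$ of type $d$ encountered so far. By (6) and (7), an example of type 1 replaces $A_1$ by $\max(A_1,A_2+A_3+2)$. An example of type $d\in\{2,3\}$ replaces $A_d$ by $\max(A_d,A_1)$.

The inequalities $\max(A_2,A_3)\le A_1\le A_2+A_3+2$ hold initially and are preserved. The three updates are therefore
$$A_1\leftarrow A_2+A_3+2,\qquad A_2\leftarrow A_1,\qquad A_3\leftarrow A_1.\tag{8}$$
They determine the limit point, so $a$ converges.

In particular, $a_1\to2$. The term $t=1$ then dominates $\sum_{t\in I}y_t\lambda_t$, which is positive for large $M$. Use this sum as the multiplier $\lambda_0$. The coefficients now sum to zero, and $y_0f(x_0)=1$. Together with (7), this shows that $f$ is the hard-margin score.

*Growth.* After index 1, we have $A_1+2=4$. No update decreases $A_1$, and a complete block doubles $A_1+2$. Hence the value $B$ of $A_1+2$ just before index $L-3$ satisfies $B\ge4\cdot2^{n+1}=8J$.

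The indices $L-3$ and $L-2$ make $A_1=A_2=A_3=B-2$. By (8), the last two indices then have $a_{L-1}\to B$ and $a_L\to B$.

*The window.* Let $z=(uM^{2L-2},vM^{2L},0)$ with fixed $u,v\in(0,1]$. Then $\kappa_{L-1}(z)\to u$ and $\kappa_L(z)\to v$. For $t\le L-2$, the limit of $\kappa_t(z)$ is $1$ for types 1 and 2, and $0$ for type 3. These earlier contributions cancel, because $A_1=A_2$ after index $L-2$. Thus
$$f(z)\to-1+B(u-v).$$
At $z_j^\pm$ we have $u-v=\pm1/(3J)$. The limit is at least $5/3$ at $z_j^+$ and at most $-11/3$ at $z_j^-$. ■

**Proof of Theorem 5** Fix $M$ as in Lemma 6. Give probability $n/N$ to each anchor and $4/N$ to each of the other $6n$ ladder examples. The ladder then has probability $\eta$. Spread the remaining probability uniformly over the window.

The sample misses some anchor with probability at most $6e^{-n}$. It misses $n$ or more of the other ladder examples with probability at most
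$$\binom{6n}n\left(1-\frac{4n}N\right)^N\le(6e^{-3})^n\le e^{-n}.$$
Outside these two events, its ladder examples form a good subset.

Choose $C^*$ larger than all hard-margin multipliers of all good subsets. By Lemma 6, adding the window examples and the repeated examples does not change the score, and the whole window has $yf(z)>1$. This proves part 1.

The points $z_j^-$ and $z_j^+$ differ only in the first feature, and the $J$ closed intervals between them are disjoint. A stump thus distinguishes at most one pair. A classifier built from $T$ stumps errs on a member of at least $J-T$ pairs, which proves part 2. ■

For $n\ge2$, the proof supplies a training set of $N$ examples with $T(f)\ge2^n$. Taking $n=\lfloor N/31\rfloor$ and padding with constant features gives the lower bounds in the third row of Table 1. Conversely, Theorems 2 and 3 show that, for $D=3$, some ensemble of $2^{O(N)}$ stumps always has error at most $\Pr[yf(x)<1]$. For constant $\eta$, the exponent in Theorem 5 is therefore optimal up to a constant factor.

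Lin and Li (2008) isolated the effect of infiniteness by comparing the stump kernel with SVM-Mid, which keeps only the middle stump of each gap. With three features, SVM-Mid is built from fewer than $3N$ stumps. So are AdaBoost and LPBoost with middle stumps, however long they run. With $n=\lceil2\log_2N\rceil$ in Theorem 5, all three have error at least $\frac12-O(\log N/N)$, while the infinite ensemble has error $O(\log N/N)$ with high probability.

## 5. Perceptron Kernel

The ladder works because each scale can multiply the weight inherited from the smaller scales. We now show that the Euclidean distance permits only polynomial growth, and we find its exact order.

### 5.1 A Dimension-Free Upper Bound

For distinct points, the form $E(c)=-\sum_{i,j}c_ic_j\|x_i-x_j\|_2$ is positive definite on the vectors with sum zero (Schoenberg, 1937). Any values at these points therefore have a unique interpolant of the form (1). We first bound the weight of an interpolant with a single nonzero value.

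**Lemma 7** *Let $x_0,\dots,x_k\in\mathbb R^D$ be distinct, and let $\rho$ be the Euclidean distance. The interpolant $\ell$ with $\ell(x_0)=1$ and $\ell(x_1)=\dots=\ell(x_k)=0$ satisfies $W(\ell)\le\sqrt{2k}$.*

**Proof** Translate $x_0$ to the origin. For $1\le i,j\le k$, let $r_i=\|x_i\|_2$ and $K_{ij}=\mathcal K_0(x_i,x_j)$. The matrix $K$ is positive definite, and
$$\ell(x)=1-\sum_j\nu_j\mathcal K_0(x,x_j),\qquad K\nu=\mathbf 1.$$
Let $A(h)=\{j:h(x_j)\ne h(0)\}$. By (3), $W(\ell)=\int|\sum_{j\in A(h)}\nu_j|\,d\mu$.

Squaring $\|x_i-x_j\|_2=r_i+r_j-K_{ij}$ gives the identity
$$(r_i+r_j)K_{ij}=\tfrac12K_{ij}^2+r_ir_j+\langle x_i,x_j\rangle.\tag{9}$$
Each of the three terms on the right is a PSD matrix, the first by the Schur product theorem. We use this identity twice.

First, multiply (9) by $\nu_i\nu_j$ and sum. With $m=\sum_i\nu_ir_i$, the left side is $2m$, because $K\nu=\mathbf1$. Hence
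$$\frac12\sum_{i,j}\nu_i\nu_jK_{ij}^2\le2m-m^2\le1.$$
Write $K_A$ and $\nu_A$ for the restrictions to an index set $A$. By (4), $\mu\{h:i,j\in A(h)\}=K_{ij}/2$. The last inequality thus reads
$$\int\nu_{A(h)}^TK_{A(h)}\nu_{A(h)}\,d\mu\le1.\tag{10}$$

Second, divide (9) by $r_ir_j$ and restrict it to a nonempty set $A$. With $P=\operatorname{diag}(1/r_j)_{j\in A}$, we find that $PK_A+K_AP-\mathbf1\mathbf1^T$ is PSD. Taking the trace of its product with $K_A^{-1}$ gives
$$\mathbf1^TK_A^{-1}\mathbf1\le2\sum_{j\in A}\frac1{r_j}.$$
By the Cauchy–Schwarz inequality,
$$\Big|\sum_{j\in A}\nu_j\Big|\le\Big(2\sum_{j\in A}\frac1{r_j}\Big)^{1/2}\big(\nu_A^TK_A\nu_A\big)^{1/2}.\tag{11}$$

Finally, $\mu\{h:j\in A(h)\}=r_j$, so $\int\sum_{j\in A(h)}r_j^{-1}\,d\mu=k$. Integrate (11) with $A=A(h)$, and apply the Cauchy–Schwarz inequality and (10). ■

To pass from interpolation to SVM, we regard the SVM score as a ridge regression fit with one ridge parameter per example. Such a fit is a convex combination of interpolants, as in the result of Ben-Tal and Teboulle (1990) for weighted least squares.

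**Theorem 8** *For every $D$, every training set of $N$ examples, and every $C$, the score of SVM with the perceptron kernel satisfies $W(f)\le\sqrt2\,N^{3/2}$.*

**Proof** By (2), $\operatorname{sign}(c_i)f(x_i)\le1$ for all $i$. Merge repeated inputs by adding their coefficients, and delete the inputs whose coefficient is zero. The inequality survives, because a nonzero sum has the sign of one of its terms.

Put $s_i=\operatorname{sign}(c_i)$ and $\tau_i=(1-s_if(x_i))/|c_i|\ge0$. Then $f(x_i)+\tau_ic_i=s_i$. This says that $c$ is the minimizer, among the vectors with sum zero, of
$$\frac12E(c)+\frac12\sum_i\tau_ic_i^2-\sum_is_ic_i.\tag{12}$$
We prove the bound for the minimizer of every problem (12) with at most $N$ distinct points, signs $s_i$, and parameters $\tau_i\ge0$. The proof is by induction on the number of positive $\tau_i$. With at most one point, the weight is zero.

If all $\tau_i$ are zero, the minimizer is the coefficient vector of the interpolant of the signs. This interpolant is a signed sum of at most $N$ functions from Lemma 7, so its weight is at most $N\sqrt{2N}$.

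Now suppose that $\tau_1>0$. Let $c^0$ be the minimizer when $\tau_1$ is replaced by zero. On the vectors with sum zero, let $g$ represent the functional $c\mapsto c_1$ in the inner product defined by $E(c)+\sum_{i>1}\tau_ic_i^2$. Then $g_1>0$, and the minimizer of (12) is
$$c^0-\frac{\tau_1c^0_1}{1+\tau_1g_1}\,g.$$
It lies on the segment from $c^0$ to $c^0-(c_1^0/g_1)g$. The latter vector is the minimizer under the constraint $c_1=0$, that is, with the first point deleted. The induction hypothesis applies to both endpoints, and $W$ is convex. ■

By Theorem 2, $T(f)=O(DN^3)$. Moreover, for every distribution, some ensemble of at most $\lceil4N^3\delta^{-2}\ln(1/\varepsilon)\rceil$ perceptrons has error at most $\Pr[yf(x)<\delta]+\varepsilon$, whatever the dimension. Thus Theorem 5 has no analogue for perceptrons.

### 5.2 Optimality of the Exponent

The matching example uses one scale to build a score of magnitude about $N$. It then uses about $N$ further scales, each of which changes the score by about $\sqrt N$.

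**Theorem 9** *For $D\ge2$ and $n\ge10$, there is a training set of $3n$ examples on which SVM with the perceptron kernel and any sufficiently large $C$ has $W(f)\ge\frac12n^{3/2}$.*

**Proof** Call a training set *tight* if its inputs are distinct and the interpolant $f$ of its labels has $y_ic_i>0$ for all $i$. By (2), this interpolant is the SVM score for large $C$. With $p=\sum_ic_ix_i$, we have $f(Ru)\to b+\langle p,u\rangle$ as $R\to\infty$, for every unit vector $u$.

*Adding a distant example.* Take a tight set, a unit vector $u$, and a label $y$ such that $\Delta=y-b-\langle p,u\rangle$ satisfies $y\Delta>0$. We claim that adding $(Ru,y)$ keeps the set tight for large $R$, and that the new values of $(b,p,W)$ tend to
$$\Big(b+\frac\Delta2,\ \ p+\frac\Delta2u,\ \ W+\frac{|\Delta|}2\Big).\tag{13}$$

To see this, let
$$g_R(x)=\frac{R+\|x-x_1\|_2-\|x-Ru\|_2}{2R}.$$
This function is $O(1/R)$ at the old inputs, and $g_R(Ru)\to1$. Let $e_R$ be its interpolant on the old inputs. The coefficients, intercept, supremum norm, and total weight of $e_R$ are all $O(1/R)$. The new interpolant of the labels is therefore $f+\Delta_R(g_R-e_R)$, with $\Delta_R\to\Delta$.

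The new coefficient is $\Delta_R/(2R)$, and the old ones change by $O(1/R)$. This gives tightness and the limits of $b$ and $p$. The weight function of $g_R$ has absolute value $1/(2R)$ on a set of measure $\|Ru-x_1\|_2$, and vanishes elsewhere. The weight function of $f$ is supported on a fixed set of finite measure. This gives the limit of $W$.

*The first $2n$ examples.* Work in a coordinate plane. For $1\le i\le n$, give the points $x_i^\pm=(i,\pm\epsilon)$ the labels $\pm1$. Consider
$$f(x)=\sum_{i=1}^na_i\,\frac{\|x-x_i^-\|_2-\|x-x_i^+\|_2}{2\epsilon},$$
which is odd in the second coordinate. As $\epsilon\to0$, the matrix of the equations $f(x_j^+)=1$ tends to the identity, so every $a_i\to1$. For small $\epsilon$, the set is tight, $b=0$, and $\|p\|_2$ is arbitrarily close to $n$.

*The last $n$ examples.* At step $t=1,\dots,n$, choose $u$ with $b+\langle p,u\rangle=(-1)^t\sqrt n$, and add a distant example with label $y=-(-1)^t$. Then $|\Delta|=\sqrt n+1$, and the sign of $\Delta$ alternates.

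Under the limiting update (13), $|b|$ never exceeds $(\sqrt n+1)/2$, and $b^2+\|p\|_2^2$ decreases by $(n-1)/2$ per step. Taking $\epsilon$ small enough and each $R$ large enough, we therefore maintain
$$|b|<\sqrt n,\qquad b^2+\|p\|_2^2>n^2/2.$$
For $n\ge10$, these inequalities imply $\|p\|_2>2\sqrt n$, so the required $u$ exists at every step. Each step increases $W$ by at least $\sqrt n/2$. ■

## 6. Laplacian-RBF Kernel

For small $\gamma$, the kernel $\exp(-\gamma\|x-x'\|_1)$ yields an infinite ensemble of decision trees (Lin and Li, 2008, Theorem 18). We show that it inherits the exponential gap, and then compare the three kernels.

### 6.1 Infinite Ensembles of Decision Trees

**Theorem 10** *For the distribution constructed in Theorem 5, part 1 of that theorem also holds for the Laplacian-RBF kernel with any sufficiently small $\gamma>0$, where $C^*$ now depends on $\gamma$.*

**Proof** Up to a rescaling of $C$, the kernel is equivalent to
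$$\frac{\exp(-\gamma\|x-x'\|_1)-1}\gamma,$$
which tends to $-\|x-x'\|_1$ as $\gamma\to0$.

Fix a good subset of the ladder. By Lemma 6, the quadratic part of the limiting hard-margin dual is positive definite on the coefficient vectors with sum zero. The dual solutions therefore converge as $\gamma\to0$. The multiplier at $x_0$ stays positive, so the intercept is determined by $f(x_0)=-1$ and converges as well.

Hence the strict inequalities $yf(z)>1$ on the window persist for small $\gamma$. There are finitely many good subsets, and the rest of the proof of Theorem 5 applies unchanged. ■

Thus an infinite ensemble of decision trees can learn from $N$ examples a task on which every accurate finite ensemble of axis-parallel trees has $2^{\Omega(N)}$ nodes in total.

### 6.2 Discussion on Distances and Regularization

The difference between the kernels can be traced to (9). For any distance, the last term of that identity is $\frac12(r_i^2+r_j^2-\rho(x_i,x_j)^2)$. For the $\ell_2$-norm distance, this is a Gram matrix. For the $\ell_1$-norm distance, it need not be PSD, and Theorem 4 shows that the conclusion of Theorem 8 already fails with two features.

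A moderate $C$ also prevents a large gap. Suppose that the inputs lie in $[0,1]^D$ and the stump kernel is used. The regularization term in the primal problem equals $\int w^2\,d\mu$, and comparison with the zero score shows that it is at most $CN$. The support of $w$ has measure at most $D$. Hence
$$W(f)\le\sqrt{DCN},\qquad T(f)\le2D\sqrt{DCN}.$$
In fixed dimension, an exponential gap on normalized features therefore requires an exponentially large $C$. Theorem 5 describes SVM at or near the hard margin, and does not predict a gap of that size for the parameter ranges used in practice.

## 7. Conclusion

We determined the worst-case size of a finite ensemble that reproduces the stump-kernel SVM outside its margin. It is linear in the number of examples with one feature, quadratic with two, and exponential with any fixed larger number. With three features and a large soft-margin parameter, the infinite ensemble can be accurate on a distribution where all stump and tree ensembles of subexponential size are close to guessing.

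For the perceptron kernel, the worst-case total weight is $\Theta(N^{3/2})$ in every dimension $D\ge2$, so a finite ensemble of polynomial size always suffices outside the margin. We have not determined the best exponent for that size, nor the base of the exponential for stumps.
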